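# Nonparametric Identification of Demand without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borusyak, Chen, Hull and Lei (2026) show that a condition called faithfulness identifies price counterfactuals in differentiated product demand, even when characteristics are endogenous. This paper reaches the same conclusion under weaker conditions. If faithfulness fails in at most $m$ directions, then, under a continuity condition, recentered instruments applied to the first $m+1$ powers of the demand index identify price counterfactuals. Fewer powers need not. This leads to a necessary and sufficient condition on the distribution of the index under which completeness gives identification however prices are set. The condition allows arbitrarily large heteroskedasticity in finitely smooth location-scale models, but it fails for Gaussian shocks. Two further results give identification from a single binary instrument, and from primitive conditions that imply neither faithfulness nor completeness.

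## 1. Introduction

Markup estimates and merger simulations depend on how quantities in a given market would respond to other prices. Berry and Haile (2014) identify these responses from market-level data in the model $S=\sigma(\delta,P)$, where $S$ and $P$ are the shares and prices of $J$ products and $\delta$ is an unobserved index. They use price instruments $Z$, exogenous characteristics $X$, and the completeness condition of Newey and Powell (2003).

Firms choose their products, so exogeneity of $X$ is hard to defend. Borusyak, Chen, Hull and Lei (2026, henceforth BCHL) drop it. Their main result, Proposition 2, identifies price counterfactuals under *faithfulness*: any function of $(\delta,P)$ whose mean given $(X,Z)$ is free of $Z$ must be free of $P$. They derive faithfulness from completeness under four sets of restrictions. The one that allows a continuous index and arbitrary pricing requires a nearly homoskedastic location-scale model and excludes Gaussian shocks. They conjecture in a footnote that such restrictions are inessential.

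How much of faithfulness is needed, and when exactly is completeness enough? This paper gives three answers.

First, faithfulness can fail without harming identification. If at each value of $\delta$ the instruments miss at most $m$ dimensions of price effects, then $m+1$ moments identify price counterfactuals (Theorem 1). BCHL's result is the case $m=0$. For $m\ge1$ the theorem uses continuous demand and connected price supports, and the count $m+1$ is sharp. A related argument shows that one binary instrument can suffice for any number of products (Proposition 1).

Second, a single number, the *proxy gap* of $\delta\mid X$, determines what completeness delivers. Completeness implies faithfulness for every supply side if and only if the gap is zero. It implies identification for every supply side if and only if the gap is finite (Theorem 2). BCHL's smallness requirement on heteroskedasticity can then be removed (Proposition 2). Their exclusion of Gaussian shocks cannot (Proposition 3).

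Third, if the joint density of demand and cost shocks has a suitable kink, identification needs no completeness or faithfulness assumption (Theorem 3). Both can fail in this class.

The paper relates to two literatures. The first concerns demand and counterfactuals with multivariate heterogeneity. Besides BCHL, Berry and Haile (2024) allow endogenous characteristics using micro data. Fuertes-Pina (2026) identifies conditional average elasticities with a control function. Nasr-Esfahany, Alizadeh and Shah (2023) and Braun, Daoud and Peña (2026) identify multivariate counterfactuals when treatment is exogenous given covariates. Here prices are endogenous, the data are at the market level, and the counterfactuals are market-specific.

The second literature exploits full independence of instruments. Loh (2019) uses finitely many polynomial moments in an additive model; see also Saengkyongam et al. (2022). Torgovitsky (2015), D'Haultfœuille and Février (2015) and Gunsilius (2026) use discrete instruments with a monotone first stage. BCHL remark that higher moments could be used in their model, but work with first moments.

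Section 2 presents the model and the general result. Section 3 studies completeness. Section 4 draws practical lessons and Section 5 concludes. Longer proofs are in Appendix A.

## 2. Theory

### 2.1. Setup

Shares are $S=\sigma(\delta,P)$, where $\delta\in\mathbb R^J$ and $P\in\mathbb R^J$ contains prices or log prices. The researcher observes $(S,P,X,Z)$, with $X$ and $Z$ of any finite dimension. Characteristics that enter $\sigma$ directly are conditioned on. Functions are Borel, and equalities between random variables hold almost surely. The first two assumptions, taken from BCHL, are maintained throughout.

**Assumption 1.** For each $p$, $\sigma(\cdot,p)$ is a bijection from $\mathbb R^J$ onto a given set of shares, with inverse $\sigma^{-1}(\cdot,p)$.

**Assumption 2.** $Z\perp\delta\mid X$.

Call a model *continuous* if $\sigma$ and $\sigma^{-1}$ are continuous. Some results use the following.

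**Assumption 3.** The model is continuous, and $P\mid\delta=d$ has connected support for almost every $d$.

A conditional law $U\mid V$ is *complete* if $E[F(U)\mid V]=0$ implies $F(U)=0$ for integrable $F$. Without qualification, completeness refers to $(\delta,P)\mid(X,Z)$, or equivalently $(S,P)\mid(X,Z)$.

### 2.2. Identification strategy

A *candidate* is an $\mathbb R^J$-valued function $h(s,p)$ that is injective in $s$. Write $H(d,p)=h(\sigma(d,p),p)$. Call $h$ *correct* if $H(\delta,P)$ is a function of $\delta$.

A candidate predicts the shares at price $p'$ by solving $h(s',p')=h(s,p)$ for $s'$. If it is correct, the solution is $\sigma(d,p')$ for all $(d,p)$ and $(d,p')$ in a set of probability one. This is BCHL's Lemma 2.

As in BCHL, let $\mathcal K$ be a linear space of integrable functions of $X$ that contains the constants. It records any smoothness the researcher assumes. By default it contains all integrable functions. Define
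$$\mathcal N=\{F(\delta,P)\text{ real and integrable}:E[F\mid X,Z]\in\mathcal K\}.$$
Faithfulness says that every member of $\mathcal N$ is a function of $\delta$. For $n\in\{1,2,\dots,\infty\}$, let
$$\Theta_n=\{\text{candidates }h:\ H_j^{\,l}\in\mathcal N\text{ for all }j\text{ and all integers }1\le l\le n\}.$$
These sets are determined by the data, and $\Theta_1$ is BCHL's identified set. By default, $h\in\Theta_n$ means that the first $n$ powers of each $h_j(S,P)$ are orthogonal to every bounded $R(X,Z)$ with $E[R\mid X]=0$. Such $R$ are the recentered instruments of Borusyak and Hull (2023).

A model is *admissible* if $T_0\circ\sigma^{-1}\in\Theta_\infty$ for some bounded continuous injection $T_0:\mathbb R^J\to\mathbb R^J$. Every model is admissible when $\mathcal K$ contains all bounded functions.

Price counterfactuals are *identified* if every admissible model with the same law of observables has a correct inverse demand. It therefore suffices to show that all bounded members of some $\Theta_n$ are correct. For identification among continuous models, only continuous members matter. The other conditions below are imposed on the true model alone.

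### 2.3. An instructive case: one binary instrument

Let $Z\in\{0,1\}$ and $P=P(Z)$, where $P(0)$ and $P(1)$ are potential prices.

**Assumption 4.**

1. $Z\perp(\delta,P(0),P(1))\mid X$ and $0<\Pr(Z=1\mid X)<1$.
2. The law of $P(1)$ given $(\delta,P(0),X)=(d,p,x)$ is a kernel $K(\cdot\mid d,p)$ that does not involve $x$.
3. $K(\cdot\mid d,p)$ and $K(\cdot\mid d,p')$ are never mutually singular.
4. $(\delta,P(0))\mid X$ is complete.

Parts 2 and 3 hold, for example, if prices are an invertible function of marginal costs given $\delta$, and the instrument adds to log costs an independent vector with positive density on $(0,\infty)^J$. Baseline costs can depend on $X$ and $\delta$ in any way. Part 4 asks $X$ to proxy for costs as well as demand.

**Proposition 1.** *Under Assumption 4, every bounded member of $\Theta_2$ is correct, so price counterfactuals are identified.*

*Proof.* For bounded $F\in\mathcal N$, put $KF(d,p)=\int F(d,p')K(dp'\mid d,p)$. Parts 1 and 2 give $E[(KF-F)(\delta,P(0))\mid X]=0$, so $KF=F$ by part 4. Apply this to $H_j$ and $H_j^2$. The usual variance identity for Markov kernels gives
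$$E\big[\{H_j(\delta,P(1))-H_j(\delta,P(0))\}^2\mid\delta,P(0)\big]=K(H_j^2)-2H_jKH_j+H_j^2=0.$$
Thus, for almost every $(d,p)$, the law $K(\cdot\mid d,p)$ is concentrated on the level set of $H_j(d,\cdot)$ through $p$. By part 3 these level sets coincide for a given $d$. Hence $H_j(\delta,P(1))=H_j(\delta,P(0))$ is a function of $\delta$. ∎

The second moment is needed. Let $X\in\mathbb R^{2J}$ have a positive density, let $(\delta,P(0))\mid X\sim N(X,\Sigma)$ with $\Sigma$ nonsingular, and let $Z$ be an independent coin toss. Set $P(1)=\rho P(0)+\eta$, with $\rho>1$ and independent $\eta\sim N(0,I)$. Assumption 4 holds. Yet $F=\Phi(\sqrt{\rho^2-1}\,P_1)$, with $\Phi$ the normal distribution function, satisfies $KF=F$. So faithfulness fails even for bounded analytic functions, and $H=\tanh(\delta)+Fe_1$ defines an incorrect member of $\Theta_1$.

### 2.4. Identification when faithfulness fails

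A rival model must place every power of its index in $\mathcal N$. That is impossible if $\mathcal N$ contains too few functions of price.

**Definition.** The *defect* is the smallest $m\in\{0,1,\dots,\infty\}$ with the following property. For any $F_1,\dots,F_{m+1}\in\mathcal N$ and almost every $d$, the functions $1,F_1(d,\cdot),\dots,F_{m+1}(d,\cdot)$ are linearly dependent up to null sets of $P\mid\delta=d$.

Faithfulness is the statement that the defect is zero. The coefficients may vary with $d$, so a finite defect allows infinitely many linearly independent violations of faithfulness.

**Theorem 1.**

*(a) If the defect is zero, every member of $\Theta_1$ is correct. If it is at most $m<\infty$ and Assumption 3 holds, every continuous member of $\Theta_{m+1}$ is correct. Price counterfactuals are then identified among continuous models.*

*(b) Let $\mathcal K$ be the default class and let Assumption 3 hold. Suppose every bounded member of $\mathcal N$ has a version that is continuous in $p$. Then price counterfactuals are identified, whatever the defect.*

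*Proof.* (a) With defect zero, each $H_j(d,\cdot)$ is almost surely constant. In general, take $F_l=H_j^{\,l}$ for $l\le m+1$. For almost every $d$ there is a nonzero polynomial $q_d$ with $q_d(H_j(d,p))=0$ for almost every $p$. By continuity this holds on the whole support of $P\mid\delta=d$. A continuous function that takes finitely many values on a connected set is constant. Hence $H_j=E[H_j\mid\delta]$.

(b) Let $h\in\Theta_\infty$ be bounded. Moments determine bounded laws, so $H_j\perp Z\mid X$ and $\mathbf 1\{H_j\le t\}\in\mathcal N$. For almost every $d$, the continuous version of this indicator takes values in $\{0,1\}$ on a connected support, so it is constant there. As this holds for all rational $t$, $H_j$ is a function of $\delta$. ∎

Part (b) says that the instruments need only detect discontinuous price effects. They may miss any number of continuous ones.

## 3. Relationship between completeness and identification

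### 3.1. When does completeness imply identification?

Write $\mathcal Tu=E[u(\delta)\mid X]$, and let $\mathcal R=\{\mathcal Tu:E|u(\delta)|<\infty\}$. The *proxy gap* is
$$m=\dim\big(\mathcal K/(\mathcal K\cap\mathcal R)\big).$$
It depends only on $\mathcal K$ and the law of $(\delta,X)$.

Fix that law and a continuous demand function with continuous inverse. A *supply side* is a law of $(Z,P)$ given $(\delta,X)$ under which Assumptions 2 and 3 hold. The converse parts of the next theorem use the following.

**Assumption 5.**

1. $\delta\mid X$ is complete, and the laws of $\delta\mid X=x$ all have the same null sets.
2. $\mathcal K$ is a Fréchet space continuously embedded in $L^\infty(X)$.
3. For some bounded continuous injection $T_0$, $\mathcal T(T_{0j}^{\,l})\in\mathcal K$ for all $j$ and $l$.

Completeness of $\delta\mid X$ is necessary for completeness, and part 3 restates admissibility. Part 2 covers bounded Hölder and smooth classes. It also covers $L^\infty(X)$, under which every model is admissible.

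**Theorem 2.**

*(a) Under completeness, the defect is at most the proxy gap $m$.*

*(b) Under Assumption 5, for each integer $1\le n\le m$ there is a supply side such that completeness holds and $\Theta_n$ has an incorrect continuous member.*

*(c) Under Assumption 5, if $m=\infty$ there is a supply side such that completeness holds and an admissible model with demand $\check\sigma(y,p)=\sigma(y-p,p)$ generates the same data. This model mispredicts the effect of every price change.*

*Hence, under Assumption 5, completeness implies faithfulness for every supply side if and only if $m=0$. It implies identification among continuous models for every supply side if and only if $m<\infty$. In that case exactly $m+1$ moments are needed in the worst case.*

*Proof of (a).* Take $F_1,\dots,F_{m+1}\in\mathcal N$. Some nontrivial combination $F$ of them has $E[F\mid X,Z]=\mathcal Tu$ for an integrable $u$. By Assumption 2, $\mathcal Tu=E[u(\delta)\mid X,Z]$. Completeness gives $F=u(\delta)$. ∎

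For $m=0$ this is the argument behind BCHL's Propositions 6 and 7. Parts (b) and (c) are proved in Appendix A.2. Part (b) also shows that the count in Theorem 1(a) is sharp.

Positive finite gaps arise easily. If $\delta$ takes $L$ values, $X$ takes $M$ values, and $\mathcal K$ is unrestricted, then completeness gives $m=M-L$. BCHL's Proposition 6 treats $M=L$, whereas Theorems 1 and 2 cover all finite supports.

#### 3.1.1. Indices with finitely smooth densities

Let $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, and let $C^r$ be the bounded Hölder class of order $r$.

**Assumption 6.** After invertible relabelings of $\delta$ and $X$, we have $X\in\mathbb R^J$, and $\varphi(x,\omega)=E[e^{i\omega'(\delta-X)}\mid X=x]$ is defined for all $x\in\mathbb R^J$. For some $\gamma,c,C>0$, with $n=\lfloor\gamma\rfloor+1$:

1. $|\partial_x^\beta\partial_\omega^\alpha\varphi|\le C\langle\omega\rangle^{-\gamma-|\alpha|}$ for $|\beta|\le n+1$ and $|\alpha|\le J+2$.
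2. $|\varphi|\ge c\langle\omega\rangle^{-\gamma}$ outside a compact subset of $\mathbb R^{2J}$.
3. $\sup_\omega\langle\omega\rangle^\gamma|\nabla_x\varphi(x,\omega)|\to0$ as $|x|\to\infty$.

**Proposition 2.** *Let Assumption 6 hold and let $\gamma<r<n$. Take $\mathcal K=C^r$, enlarged by the linear functions if $\delta$ is integrable. Then the model is admissible and $m<\infty$. If also $\varphi$ has no zeros, $\delta$ has full support, and $\delta\mid X$ is complete, then $m=0$.*

BCHL's Proposition 7 assumes $a(\delta)=b(X)+\Sigma(X)\epsilon$, with $\Sigma-\Sigma_0$ and its derivatives sufficiently small in both $L^1$ and $L^\infty$. Keep their conditions on $a$, $b$ and $\epsilon$, and relabel by $a$ and $b$. Their smoothness order is an integer $\gamma\ge3$, so their $J+2\gamma+1$ derivatives cover the $J+\gamma+4$ used here.

By the chain rule, Assumption 6 then holds whenever $\Sigma$ is uniformly positive definite, is bounded together with its derivatives, and has gradient tending to zero at infinity. Their class $\mathcal K$ lies inside the one above. So, for an index with full support, their conclusion holds with no smallness or integrability condition on $\Sigma$. Assumption 6 also lets the whole shape of the shock distribution vary with $x$.

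#### 3.1.2. Indices with smooth densities

**Proposition 3.**

*(a) Let $f(d\mid x)$ be the density of $\delta\mid X=x$ relative to the law of $\delta$. Suppose that, on an open ball in the support of $X$, $f$ and each of its $x$-derivatives are bounded uniformly in $d$. If $\mathcal K\supset C_c^\infty$, then $m=\infty$.*

*(b) For every $J$, there are two smooth models that generate the same data and have the following properties.*

- *In each, the index is $b(X)+\epsilon$, where $\epsilon\sim N(0,I)$ is independent of $(X,Z)$ and $b$ is a diffeomorphism equal to the identity outside a ball.*
- *Completeness holds. Also, $P\mid Z$ is complete given $X$, and given $(X,\delta)$.*
- *The first is logit with mean utilities $\delta_j-p_j$. The second is logit with own-price slopes of mean utility as close to $-2$ as desired.*

Part (a) covers Gaussian, logistic and Student location families when $X$ has a continuous positive density.

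Both models in part (b) satisfy every hypothesis of BCHL's Proposition 7 except the condition on the density of $\epsilon$. That proposition is therefore false for Gaussian shocks. BCHL's own example of completeness without faithfulness exhibits an undetected indicator function. Part (b) exhibits a second smooth demand system.

### 3.2. When can completeness be dropped?

Let $U=(\delta,c(\delta,P))$, where each $c(d,\cdot)$ is a bijection of $\mathbb R^J$. For instance, $c$ may return prices or log marginal costs. Let $V=(V_1,V_2)=(b(X),\lambda(X,Z))\in\mathbb R^{2J}$, with $b$ injective. The functions $b$, $c$ and $\lambda$ are unknown.

**Assumption 7.** $V$ takes values in $\Omega=\Omega_1\times\Omega_2$ and has a positive density there, where $\Omega_1,\Omega_2\subset\mathbb R^J$ are open and $\Omega_2$ is connected. The law of $U\mid V$ has a density. For some $\gamma>0$, the function $\varphi(v,\omega)=E[e^{i\omega'(U-V)}\mid V=v]$ is smooth and, locally uniformly in $v\in\Omega$,
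$$|\partial_v^\beta\partial_\omega^\alpha\varphi|\le C_{\alpha\beta}\langle\omega\rangle^{-\gamma-|\alpha|}\ \text{ for all }\alpha,\beta,\qquad\liminf_{|\omega|\to\infty}\langle\omega\rangle^{\gamma}|\varphi|>0 .$$

An example is $U=V+\Sigma(V)\epsilon$, where $\epsilon$ is independent of $(X,Z)$ and has the generalized Laplace characteristic function $\langle\omega\rangle^{-\gamma}$. Here $\Sigma$ can be any smooth invertible matrix function whose first $J$ rows depend only on $V_1$.

**Theorem 3.** *Under Assumption 7, if a candidate satisfies $h(S,P)\perp Z\mid X$, then $h(S,P)$ equals a function of $\delta$ on the event $\{U\in\Omega\}$. Price counterfactuals within $\Omega$ are therefore identified among all models satisfying Assumptions 1 and 2. If $\Omega=\mathbb R^{2J}$, all price counterfactuals are identified.*

The density of $U\mid V=v$ has a kink at $v$, and the instrument moves this kink along a demand curve. The proof shows that a discontinuous price effect cannot escape it, and then argues as in Theorem 1(b).

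Assumption 7 implies neither completeness nor faithfulness. Take $U=(\delta,P)$ and standard normal $V=(X,Z)$. Let $q$ be the density on $\mathbb R^{2J}$ with characteristic function $\langle\omega\rangle^{-2}$. For a nonzero radial $\chi\in C_c^\infty$, set $k(v)=\chi(v)\sin(Nv_{J+1})$ and $F=(1-\Delta)k$, so that $q*F=k$. Give $U\mid V=v$ the density
$$q(u-v)-k(v)F(u)/\|F\|_{L^2}^2 .$$
The second term has fixed compact support and is $O(N^{-2})$, so the density is positive for large $N$. That term is odd in $u_{J+1}$, so it leaves the law of $\delta\mid V$ unchanged.

Assumptions 2 and 7 hold in this example, yet $E[F(U)\mid V]=0$. For small $t\ne0$, $H=\delta+tF(\delta,P)e_1$ defines an incorrect member of $\Theta_1$.

## 4. Practical implications

Researchers who regard $Z$ as randomly assigned given $X$ can interact recentered instruments with powers of the implied index. These moments need no further exogeneity assumption, and they can restore identification that first moments lose.

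Strong instruments and strong proxies are not enough when demand shocks have smooth densities. An argument for identification must then say something about supply, as Assumption 4 and BCHL's pricing restrictions do.

Observed cost variables that are excluded from demand can be useful even if they are endogenous. In Proposition 1 they serve as additional proxies, and only one binary variable has to be exogenous.

## 5. Conclusion

Price counterfactuals remain identified under several kinds of failure of faithfulness, and the proxy gap determines when completeness suffices with unrestricted pricing. Theorem 2 is exact for the worst case over supply sides. It does not say that identification fails for a typical supply side when the gap is infinite. Estimation is left open.

## References

Abels, H. and C. Pfeuffer (2020). Fredholm property of non-smooth pseudodifferential operators. *Mathematische Nachrichten* 293.

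Berry, S. and P. Haile (2014). Identification in differentiated products markets using market level data. *Econometrica* 82.

Berry, S. and P. Haile (2024). Nonparametric identification of differentiated products demand using micro data. *Econometrica* 92.

Borusyak, K., J. Chen, P. Hull and L. Lei (2026). Nonparametric identification of demand without exogenous product characteristics. arXiv:2512.23211, February 2026 version.

Borusyak, K. and P. Hull (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91.

Braun, M., A. Daoud and J. Peña (2026). Symmetries of counterfactuals. arXiv:2611.22948.

D'Haultfœuille, X. and P. Février (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Fillmore, P. and J. Williams (1971). On operator ranges. *Advances in Mathematics* 7.

Fuertes-Pina, J. (2026). Nonparametric identification and estimation of demand price elasticities under endogeneity. arXiv:2612.32651.

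Grushin, V. (1970). Pseudodifferential operators on $\mathbb R^n$ with bounded symbols. *Functional Analysis and Its Applications* 4.

Gunsilius, F. (2026). A condition for the identification of multivariate models with binary instruments, with corrigendum and addendum. arXiv:2607.01429.

Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer.

Kumano-go, H. (1972). On the index of hypoelliptic pseudo-differential operators on $\mathbb R^n$. *Proceedings of the Japan Academy* 48.

Kumano-go, H. (1981). *Pseudo-Differential Operators*. MIT Press.

Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Nasr-Esfahany, A., M. Alizadeh and D. Shah (2023). Counterfactual identifiability of bijective causal models. arXiv:2302.02228.

Newey, W. and J. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

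Saengkyongam, S., L. Henckel, N. Pfister and J. Peters (2022). Exploiting independent instruments. arXiv:2202.01864.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

## Appendix A. Detailed proofs

### A.1. Two lemmas

Let $\tau_1,\tau_2,\dots$ list the functions $\cos(t'y)$ and $\sin(t'y)$ for $t\in\mathbb Q^J$. By Fourier uniqueness, a finite signed measure that annihilates every $\tau_i$ is zero. The products $\tau_i(d)\tau_j(y)$ have the same property on $\mathbb R^{2J}$.

The first lemma builds an instrument that changes the dependence between two variables while fixing both marginals.

**Lemma A.1.** *Let $\mu_w$ and $\nu_w$ be probability kernels on $\mathbb R^J$, indexed by the values of a random vector $W$. Suppose that within each family all laws have the same null sets. Let $Z_1$ be uniform on $[0,1]$ and independent of $W$. There is a law of $(\delta,Y)$ given $(W,Z_1)=(w,z)$ such that:*

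1. *Its marginals are $\mu_w$ and $\nu_w$, and its density relative to $\mu_w\otimes\nu_w$ lies in $[1/2,3/2]$.*
2. *Suppose that for some $w$, $F\in L^1(\mu_w\otimes\nu_w)$ and $E[F(\delta,Y)\mid W=w,Z_1]=0$. Then $F(d,y)=u_1(d)+u_2(y)$ almost everywhere under every $\mu_{w'}\otimes\nu_{w'}$.*

*Proof.* Let $(i_k,j_k)_{k\ge1}$ list all pairs of indices, and take the density
$$1+\frac18\sum_{k\ge1}(z/2)^k\Big[\tau_{i_k}(d)-\int\tau_{i_k}d\mu_w\Big]\Big[\tau_{j_k}(y)-\int\tau_{j_k}d\nu_w\Big].\tag{A.1}$$
Part 1 is immediate. In part 2 the conditional mean is a power series in $z$, so each coefficient vanishes. Hence
$$F-\int F\,d\mu_w-\int F\,d\nu_w+\iint F\,d\mu_w\,d\nu_w$$
is orthogonal to every $\tau_i(d)\tau_j(y)$, and so it is zero. The null sets do not depend on $w$. ∎

The second lemma is a variant of classical facts about operator ranges (see Fillmore and Williams, 1971).

**Lemma A.2.** *Under Assumption 5.2, if $m=\infty$ there are $k_i\in\mathcal K$ with $\sum_i\|k_i\|_\infty\le1/4$ and the following property. For every bounded sequence $(c_i)\ne0$, the series $\sum_ic_ik_i$ converges in $\mathcal K$ to a function outside $\mathcal R$.*

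*Proof.* Let $A$ be the closure in $\mathcal K$ of $\mathcal K\cap\{\mathcal Tu:E|u(\delta)|\le1\}$. Then $\mathcal R^*=\bigcup_nnA$ is a linear space containing $\mathcal K\cap\mathcal R$.

We first show that $\mathcal R^*$ has infinite codimension. Suppose $\mathcal K=\mathcal R^*+L$, where $L$ is finite-dimensional with closed unit ball $B$. Then $A+B$ is closed, convex, symmetric and absorbing. By Baire's theorem it is a neighborhood of zero.

Start from any $f_0\in A+B$. We can successively choose $u_i$ with $E|u_i(\delta)|\le1$ and $\ell_i\in B$ such that
$$f_{i+1}=2(f_i-\mathcal Tu_i-\ell_i)\in A+B,\qquad\|f_{i+1}\|_\infty\le1.$$
Summing in $L^1$ gives $f_0=\mathcal T(\sum_i2^{-i}u_i)+\sum_i2^{-i}\ell_i$. Thus $\mathcal K\subset\mathcal R+L$, which contradicts $m=\infty$.

Now take $k_1,k_2,\dots$ linearly independent modulo $\mathcal R^*$, and rescale them in turn. Let $\rho$ be a complete translation-invariant metric on $\mathcal K$. Once $k_1,\dots,k_n$ are fixed, the compact set
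$$D_n=\Big\{\sum_{i\le n}c_ik_i:\ 1/n\le\max_{i\le n}|c_i|\le1\Big\}$$
lies at a distance $\eta_n>0$ from the closed set $nA$. Scale $k_i$ so that $\|k_i\|_\infty\le2^{-i-2}$ and
$$\sup_{|c|\le1}\rho(ck_i,0)\le2^{-i}\min(1,\eta_1,\dots,\eta_{i-1}).$$

If $0<\sup_i|c_i|\le1$, the series converges. For all large $n$, its $n$th partial sum is in $D_n$ and its tail is at distance less than $\eta_n$ from zero. So the sum lies in none of the increasing sets $nA$. ∎

### A.2. Proof of Theorem 2(b) and (c)

Let $\nu$ be uniform on $[0,1]^J$, and put $\bar\tau_j=\tau_j-\int\tau_j\,d\nu$. In both parts we apply Lemma A.1 with $\mu_w$ the given law of $\delta\mid X=x$, and with $d\nu_w/d\nu\in[1/2,3/2]$.

The density of $Y$ given $(\delta,W,Z_1)$ relative to $\nu$ then lies in $[1/4,9/4]$. Prices will be $Y$ minus a function of $\delta$, so Assumptions 2 and 3 hold.

To check completeness, let $F(\delta,Y)$ be integrable with conditional mean zero. Lemma A.1 gives $F=u_1(\delta)+u_2(Y)$. Both terms are integrable by the density bounds, and
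$$\mathcal Tu_1+\int u_2\,d\nu_W=0.\tag{A.2}$$
It suffices to show that $u_2$ is constant, since completeness of $\delta\mid X$ then gives $F=0$.

**Part (b).** Choose $k_1,\dots,k_n\in\mathcal K$ linearly independent modulo $\mathcal R$. Choose polynomials $\pi_1(y_1),\dots,\pi_n(y_1)$ with $\int\pi_l\,y_1^{l'}d\nu=\mathbf 1\{l=l'\}$ for $0\le l'\le n$. The functions
$$\tilde\tau_j=\bar\tau_j-\sum_{l=1}^n\pi_l\int\bar\tau_j\,y_1^l\,d\nu$$
are uniformly bounded and orthogonal to $1,y_1,\dots,y_1^n$.

Let $W=(X,Z_2)$, with $Z_2$ uniform on $[0,1]$ and independent of $X$. Set $Z=(Z_1,Z_2)$ and $P=Y-T_0(\delta)$. For small $t>0$, take
$$\frac{d\nu_w}{d\nu}=1+t\sum_{l=1}^nk_l(x)\pi_l+t\sum_{j\ge1}(z_2/2)^j\tilde\tau_j .$$

Equation (A.2) is a power series in $z_2$, so $\int u_2\tilde\tau_j\,d\nu=0$ for all $j$. Its constant term shows that $\sum_lk_l\int u_2\pi_l\,d\nu\in\mathcal R$, so $\int u_2\pi_l\,d\nu=0$ for all $l$. Hence $u_2$ is orthogonal to every $\bar\tau_j$ and is constant. Completeness holds.

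Consider the continuous candidate $h(s,p)=T_0(\sigma^{-1}(s,p))+p_1e_1$. Its first coordinate equals $Y_1$, which is not a function of $\delta$. For $l\le n$,
$$E[Y_1^l\mid X,Z]=\frac1{l+1}+tk_l(X)\in\mathcal K .$$
Assumption 5.3 handles the other coordinates. So $h\in\Theta_n$ is incorrect.

**Part (c).** Take $W=X$, $Z=Z_1$ and $P=Y-\delta$. With $k_i$ from Lemma A.2, let
$$\frac{d\nu_x}{d\nu}=1+\sum_ik_i(x)\bar\tau_i .$$
By (A.2), $\sum_ic_ik_i\in\mathcal R$ for the bounded sequence $c_i=\int u_2\bar\tau_i\,d\nu$. So every $c_i$ is zero, $u_2$ is constant, and completeness holds.

We have $S=\check\sigma(Y,P)$ and $Y\perp Z\mid X$. By Lemma A.2, $E[g(Y)\mid X]\in\mathcal K$ for every bounded $g$, so the rival model is admissible. When prices move from $p$ to $p'\ne p$, it predicts $\sigma(d+p-p',p')\ne\sigma(d,p')$. ∎

### A.3. Proof of Proposition 3

**Part (a).** Let $\mathcal D$ be the Fréchet space of smooth functions supported in a closed ball inside the given ball. Differentiate under the integral in $\mathcal Tu$. Every derivative of the functions in $\mathcal D\cap\{\mathcal Tu:E|u(\delta)|\le n\}$ is uniformly bounded, so this set is relatively compact by Arzelà–Ascoli.

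If $m$ were finite, $\mathcal D$ would be a countable union of compact sets. By Baire's theorem it would be locally compact, which is impossible in infinite dimensions.

**Part (b).** Let $X\sim N(0,I)$. Let $b(x)=\beta(|x|)x$, where $\beta$ is smooth and nondecreasing, equals $1/2$ on $[0,1]$, and equals $1$ on $[2,\infty)$. Apply Lemma A.1 with $W=X$, $Z=Z_1$, $\mu_x=N(x,I)$ and $\nu_x=N(b(x),I)$.

Choose a nonzero $\kappa\in C_c^\infty((-1,1)^2)$ with small gradient, and set $P=\Pi(\delta,Y)$, where
$$\Pi_j(d,y)=y_j-d_j+\kappa(d_j,y_j).$$
This map is a diffeomorphism in each argument. Let $d=D(y,p)$ solve $\Pi(d,y)=p$.

The logit models with mean utilities $\delta-P$ and $D(Y,P)-P$ give the same shares. Their indices $\delta$ and $Y$ have the stated laws. The own-price slope in the second model is $-1-1/(1-\partial_1\kappa)$, which is close to $-2$.

*Completeness.* Let $E[F\mid X,Z]=0$. Then $F=u_1(\delta)+u_2(Y)$. By Fubini's theorem, the convolutions $\bar u_1,\bar u_2$ of $u_1,u_2$ with the standard normal density converge absolutely almost everywhere. Laplace transforms have convex domains, so both converge everywhere and are real-analytic. They satisfy
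$$\bar u_1(x)+\bar u_2(b(x))=0 .$$

Taking $|x|>2$ gives $\bar u_1=-\bar u_2$ there, and hence everywhere. Taking $|x|<1$ then gives $\bar u_2(x)=\bar u_2(x/2)=\dots=\bar u_2(0)$. So both convolutions are constant. By uniqueness of Laplace transforms, $u_1$ and $u_2$ are constants that sum to zero.

*Completeness of $P\mid Z$ given $X$.* If $E[\psi(P)\mid X=x,Z]=0$, then $\psi(\Pi(d,y))=u_1(d)+u_2(y)$ with locally integrable terms. For $d\in(1,\infty)^J$ we have $\Pi=y-d$. Mixed distributional derivatives then show that $\psi(p)=c_0+c'p$.

It follows that $\sum_jc_j\kappa(d_j,y_j)$ is additive in $(d,y)$. Since $\partial_1\partial_2\kappa\not\equiv0$, we get $c=0$, and then $c_0=0$.

*Completeness of $P\mid Z$ given $(X,\delta)$.* Given $(x,d)$, $P$ is a bijective function of $Y$, and $Y$ has density (A.1) relative to $\nu_x$. If $\psi(Y)$ has mean zero for almost every $z$, then
$$\Big[\tau_i(d)-\int\tau_i\,d\mu_x\Big]\operatorname{Cov}_{\nu_x}(\psi,\tau_j)=0\quad\text{for all }i,j.$$
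The bracket is nonzero for some $i$, because $\mu_x$ is not a point mass. So $\psi$ is constant, and hence zero. ∎

### A.4. Mathematical preliminaries

Let $S^\ell$ be the class of smooth functions on $\mathbb R^k\times\mathbb R^k$ with $|\partial_x^\beta\partial_\omega^\alpha a|\le C_{\alpha\beta}\langle\omega\rangle^{\ell-|\alpha|}$ for all $\alpha,\beta$. Put
$$\operatorname{Op}(a)f(x)=(2\pi)^{-k}\int e^{ix'\omega}a(x,\omega)\hat f(\omega)\,d\omega .$$
The first three facts below are in Hörmander (1985, §18.1) and Kumano-go (1981, Ch. 2). The fourth is in Triebel (1983, Ch. 2).

**(F1)** For $a\in S^\ell$, $\operatorname{Op}(a)$ extends continuously to tempered distributions.

**(F2)** For $a,b\in S^0$, $\operatorname{Op}(a)\operatorname{Op}(b)-\operatorname{Op}(ab)=\operatorname{Op}(c)$. Here $c$ stays bounded in $S^{-1}$ when $a,b$ stay bounded in $S^0$, and it is the oscillatory integral
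$$c(x,\omega)=(2\pi)^{-k}\iint e^{-iy'\zeta}[a(x,\omega+\zeta)-a(x,\omega)][b(x+y,\omega)-b(x,\omega)]\,dy\,d\zeta .$$

**(F3)** Let $a\in S^\ell$, with $\langle\omega\rangle^{-\ell}|a|$ bounded away from zero for $x$ near $x_0$ and large $\omega$. For each tempered $f$ there is a tempered $u$ such that $\operatorname{Op}(a)u-f$ is smooth near $x_0$. A tempered $u$ is smooth near $x_0$ whenever $\operatorname{Op}(a)u$ is.

**(F4)** Let $f=\sum_{j\ge0}f_j$ be the Littlewood–Paley decomposition. For noninteger $r>0$, the $C^r$ norm is equivalent to $\sup_j2^{jr}\|f_j\|_\infty$.

### A.5. Proof of Proposition 2

The proof adapts the Fredholm theory of slowly varying symbols (Grushin, 1970; Kumano-go, 1972; Abels and Pfeuffer, 2020) to $C^r$. Define
$$\|a\|=\max_{|\beta|\le n,\ |\alpha|\le J+1}\ \sup_{x,\omega}\ \langle\omega\rangle^{|\alpha|}|\partial_x^\beta\partial_\omega^\alpha a| ,$$
and define $\|a\|_+$ in the same way with $n+1$ and $J+2$. Let $\mathcal A$ be the set of symbols with $\|a\|_+<\infty$ and $\sup_\omega|\nabla_xa|\to0$ as $|x|\to\infty$.

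**Step 1: $\operatorname{Op}(a)$ has norm at most $C\|a\|$ on $C^r$.**

Let $\tilde\psi_j$ be a smooth dyadic cutoff equal to one on the spectrum of $f_j$. Let $K_j(x,\cdot)$ be the inverse Fourier transform of $a(x,\cdot)\tilde\psi_j$. Define
$$\operatorname{Op}(a)f=\sum_jw_j,\qquad w_j(x)=\int K_j(x,y)f_j(x-y)\,dy .$$
This agrees with the earlier definition for smooth symbols.

Rescaling $\omega$ by $2^j$ and integrating by parts $J+1$ times gives $\|\partial_x^\beta K_j(x,\cdot)\|_{L^1}\le C\|a\|$ for $|\beta|\le n$. If $\|a\|=\|f\|_{C^r}=1$, Bernstein's inequality then gives $\|w_j\|_\infty\le C2^{-jr}$ and $\|w_j\|_{C^n}\le C2^{j(n-r)}$. So the $l$th dyadic piece of $w_j$ is at most $C\min(2^{-jr},2^{j(n-r)-ln})$. The sum over $j$ is at most $C2^{-lr}$, and (F4) applies.

**Step 2: if $\|a_i\|_+$ is bounded and $a_i\to0$ uniformly, then $\|a_i\|\to0$.**

Consider $a_i(x_0+x,\omega_0+\langle\omega_0\rangle\zeta)$ on a small fixed cube. A function bounded by $\varepsilon\le1$, with a bounded second derivative in some coordinate, has first derivative $O(\sqrt\varepsilon)$ in that coordinate. Induction on the order of the derivative proves the claim, uniformly in $(x_0,\omega_0)$.

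It follows that $\operatorname{Op}(c)$ is compact if $\|c\|_+<\infty$ and $c\to0$ as $|x|+|\omega|\to\infty$. Indeed, $c$ is then a limit in $\|\cdot\|$ of its smooth truncations. A truncated symbol maps $C^r$ boundedly into $C^n$ functions with fixed compact support, and these embed compactly in $C^r$.

**Step 3: products.**

For $0<t\le1$ put $a_t(x,\omega)=a(x,t\omega)$. This rescaling increases neither norm. For $a,b\in\mathcal A$, let
$$E_t=\operatorname{Op}(a_t)\operatorname{Op}(b_t)-\operatorname{Op}(a_tb_t).$$
We claim that each $E_t$ is compact, and that $\|E_t\|\to0$ as $t\to0$.

For a smooth probability density $\rho$ supported in the unit ball and $0<\eta\le1/2$, set
$$a^\eta(x,\omega)=\iint a(x-\eta y,\ \omega-\eta\langle\omega\rangle\zeta)\rho(y)\rho(\zeta)\,dy\,d\zeta .$$
The chain rule gives $\|a^\eta\|_+\le C\|a\|_+$ and $|a^\eta-a|\le C\eta$. By Step 2, $\|a^\eta-a\|\to0$ as $\eta\to0$.

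Changing variables so that derivatives fall on $\rho$ shows that $a^\eta\in S^0$. It also shows that $\sup_\omega|\partial_x^\beta a^\eta|\to0$ as $|x|\to\infty$ for every $\beta\ne0$. By Step 1, replacing $(a,b)$ with $(a^\eta,b^\eta)$ changes $E_t$ by $o(1)$, uniformly in $t$. So we may assume that $a$ and $b$ have these two properties.

By (F2), $E_t=\operatorname{Op}(c_t)$, with $c_t$ bounded in $S^{-1}$. Integrate by parts with $(1-\Delta_y)^{J+1}$ and $(1-\Delta_\zeta)^{J+1}$. With $N=2J+2$, this gives $|c_t|\le CI_1I_2$, where
$$I_1=\int\langle\zeta\rangle^{-N}\max_{|\alpha|\le N}\big|\partial_\zeta^\alpha[a_t(x,\omega+\zeta)-a_t(x,\omega)]\big|\,d\zeta,$$
$$I_2=\int\langle y\rangle^{-N}\max_{|\beta|\le N}\big|\partial_y^\beta[b_t(x+y,\omega)-b_t(x,\omega)]\big|\,dy .$$

We have $I_1\le Ct$. The factor $I_2$ is bounded, and by dominated convergence it tends to zero as $|x|\to\infty$, uniformly in $\omega$. Also $|c_t|\le C\langle\omega\rangle^{-1}$. Steps 1 and 2 now give both claims.

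**Step 4: the gap is finite.**

Put $a=\langle\omega\rangle^\gamma\varphi\in\mathcal A$. For $f\in C^r$, let $u=\operatorname{Op}(\langle\omega\rangle^\gamma)f$. Its dyadic pieces are $O(2^{j(\gamma-r)})$, so they sum uniformly and $u$ is bounded and continuous. Taking conditional expectations piece by piece gives
$$\mathcal Tu=\operatorname{Op}(a)f.\tag{A.3}$$

Let $\chi\in C_c^\infty(\mathbb R^{2J})$ equal one near the compact set in Assumption 6.2, and put $b=(1-\chi)/a\in\mathcal A$. By Steps 2 and 3, $\operatorname{Op}(b)$ is a two-sided inverse of $\operatorname{Op}(a)$ modulo compact operators. So $\operatorname{Op}(a)$ is Fredholm. By (A.3), $\mathcal R\cap C^r$ has finite codimension in $C^r$.

Linear functions add nothing to the gap, because $E[\delta\mid X=x]-x=-i\nabla_\omega\varphi(x,0)$ lies in $C^r$. Admissibility holds with $T_0=\tanh$, by Step 1 applied to $\varphi$.

**Step 5: the gap is zero under the additional conditions.**

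If $\varphi$ has no zeros, then $b=1/a\in\mathcal A$. By Step 3, $\operatorname{Op}(a_t)$ is Fredholm for all $t\in(0,1]$ and invertible for small $t$. Since $|\partial_ta_t|\le C/t$, Steps 1 and 2 show that it is norm-continuous in $t$. Hence $\operatorname{Op}(a)$ has index zero.

If $\operatorname{Op}(a)f=0$, then (A.3) and completeness of $\delta\mid X$ give $u(\delta)=0$. Continuity and full support give $u\equiv0$, so $f=0$. Thus $\operatorname{Op}(a)$ is injective, and therefore onto. ∎

### A.6. Proof of Theorem 3

Fix $j$ and a rational $t$, and write $\mathbf 1\{H_j(\delta,P)\le t\}=F(U)$. Since $h(S,P)\perp Z\mid X$ and $b$ is injective, $E[F(U)\mid V]=k(V_1)$ for a bounded $k$. By Assumption 2 and continuity, $\varphi(v,(\omega_1,0))=\varphi_1(v_1,\omega_1)$ does not depend on $v_2$.

Fix $v^0\in\Omega$, and choose $\chi_i\in C_c^\infty(\Omega_i)$ equal to one near $v_i^0$. Put
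$$A=\operatorname{Op}\big(\chi_1(v_1)\chi_2(v_2)\varphi\big),\qquad A_1=\operatorname{Op}(\chi_1\varphi_1).$$
These operators satisfy the hypotheses of (F3) at $v^0$ and $v_1^0$, respectively.

For Schwartz $G$, Fourier inversion gives $AG(v)=\chi_1\chi_2E[G(U)\mid V=v]$. The identity extends to bounded $G$ by bounded almost-everywhere approximation, using (F1) and the density of $U\mid V$. In particular,
$$A(u\otimes1)=(A_1u)\otimes\chi_2$$
for Schwartz $u$. By (F1), the same holds for tempered $u$.

By (F3), choose $u$ such that $A_1u-k$ is smooth near $v_1^0$. Because $V$ has a positive density, $AF=k(v_1)$ almost everywhere near $v^0$. So $A(F-u\otimes1)$ is smooth near $v^0$. By (F3) again, $G=F-u\otimes1$ is smooth on a product of balls around $v^0$.

On that product, $F-G$ is locally bounded and its distributional derivatives in the second argument vanish. Hence, for almost every $d$, $F(d,\cdot)$ agrees almost everywhere with a continuous function on a ball. It takes only the values $0$ and $1$, so it is constant there.

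Since $v^0$ was arbitrary, the derivatives of $F$ in its second argument vanish throughout $\Omega$. As $\Omega_2$ is connected, $F$ is almost everywhere a function of $d$ on $\Omega$. This holds for every $j$ and rational $t$, and $U$ has a density. So $H(\delta,P)$ is a function of $\delta$ on $\{U\in\Omega\}$. ∎
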